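# Beyond the Blinded Bandit: A Classification of Adaptive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with oblivious losses and *adaptive feedback*, where what the player observes depends on its last few actions. We reduce every such game, with arbitrary actions, losses and feedback, to a game without memory whose actions are short words. The reduction is black-box. It is optimal up to a logarithmic factor whenever the environment can assign the same loss to all actions. For finite games we obtain a complete classification with no logarithmic gaps: the minimax regret is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$, according to an explicit criterion. This answers, for bounded memory, the questions that Dekel, Hazan and Koren raised about the blinded bandit. We also show that no such classification exists once the feedback depends on the last few *losses* as well. Finite two-armed bandits then realize every regret exponent in $[1/2,1]$ that is the upper limit of a computable sequence, and no other, and their learnability is undecidable.

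## 1 Introduction

In the adversarial multi-armed bandit problem [3], an environment fixes a loss for each of $k$ arms on each of $T$ rounds. A randomized player picks one arm per round and sees only that arm's loss. The best achievable regret has order $\sqrt T$, and problems with this rate are called *easy*. Charging the player for changing arms makes the problem *hard*, with rate $\widetilde\Theta(T^{2/3})$ [11].

Dekel, Hazan and Koren [13] asked what happens when the past affects the feedback instead of the loss. In their *blinded bandit*, the player sees nothing on a round where it changes arms. They proved that this problem and its linear version are easy, and they closed with three questions:

1. Is the problem still easy if feedback arrives *only* when the player changes arms?
2. Can oblivious losses and adaptive feedback produce the rate $\Theta(T^{2/3})$?
3. Which patterns of adaptive feedback are easy?

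In this paper we answer these questions for every feedback rule that depends on the current outcome and the last $m+1$ actions. To such a game we associate its *word game*. There the player chooses a word of $m+1$ actions on each round, pays the average loss of its letters, and receives the feedback that the word would produce. The word game has no memory. Our main result (Theorem 1) is that the two games have essentially the same minimax regret.

In particular, blinding is nearly free in *every* online learning problem. The analysis of [13] needs an algorithm whose distribution changes slowly, and mini-batching [2] turns $\sqrt T$ into $T^{2/3}$. Our reduction assumes only a regret bound.

For finite games we determine the rate up to constants (Theorem 2). When the feedback consists of the current losses of some arms, the criterion is simple: *the game is easy exactly when, for every two arms, each can be observed while playing only those two.* Feedback on switches alone is therefore easy. A three-armed bandit that gives feedback only on the moves $1\to2\to3\to1$ is hard.

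One motivation in [13] is a physical sensor that aggregates its input over a sliding window. Such a sensor remembers losses as well as actions, so it lies just outside the class above. We prove that this changes the answer entirely (Theorem 3). With two arms, finitely many loss values and a finite window, the minimax regret can be $\widetilde\Theta(T^{\alpha})$ for any rational $\alpha\in[1/2,1]$. Moreover, no algorithm can distinguish sensors with regret $\widetilde O(\sqrt T)$ from sensors with linear regret.

Section 2 defines the setting and Section 3 proves the reduction. Section 4 classifies finite games, Section 5 treats sensors, and Section 6 discusses related work.

## 2 Problem Setting

A *game with memory $m$* consists of an action set $\mathcal K$, an outcome set $\mathcal Y$, a loss $\ell:\mathcal K\times\mathcal Y\to[0,1]$ and a feedback map $\phi$ on $\mathcal K^{m+1}\times\mathcal Y$. All are known to the player. If the sets are infinite, all maps and strategies are assumed measurable. The game proceeds as follows.

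- The environment fixes outcomes $y_1,\dots,y_T$. We write $\ell_t(x)=\ell(x,y_t)$.
- On round $t$ the player chooses $x_t\in\mathcal K$, possibly at random, and incurs $\ell_t(x_t)$.
- If $t>m$, the player observes $\phi(x_{t-m},\dots,x_t;\,y_t)$. It observes nothing else.

The *minimax regret* is

$$R(T)=\inf_{\text{strategies}}\ \sup_{y_1,\dots,y_T}\ \sup_{x\in\mathcal K}\ \mathbb E\left[\sum_{t=1}^T \big(\ell_t(x_t)-\ell_t(x)\big)\right].$$

The case $m=0$ is partial monitoring. The blinded bandit has $m=1$.

**The word game.** Put $d=m+1$. The word game has memory $0$ and outcome set $\mathcal Y$. Its actions are the words $w=(w_0,\dots,w_m)\in\mathcal K^{d}$, its feedback is $\phi(w;y)$, and its loss is

$$\ell^\circ(w,y)=\frac1d\sum_{i=0}^m\ell(w_i,y).$$

We denote its minimax regret over $n$ rounds by $R^\circ(n)$. No word has smaller cumulative loss than its best letter, so the two games have the same benchmark.

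An outcome is *null* if it gives all actions the same loss. The usual multi-armed, linear and convex bandit problems have null outcomes.

## 3 Algorithm

**Theorem 1.** *Consider any game with memory $m$. Let $B=(m+1)(1+\lceil\log_2T\rceil)$ and suppose that $n=\lfloor T/B\rfloor\ge2$. Then*

$$R(T)\le 8B\,R^\circ(n)+m+1.$$

*If the game has a null outcome, then also $R(T)\ge\frac12\big(R^\circ(n)-1\big)$.*

The obstacle to a reduction is that a word must be played for $m$ rounds before it yields feedback. An arbitrary word-game strategy has no guarantee on those rounds. We therefore introduce each new word with exponentially growing probability. Its preparatory rounds can then be charged to a weighted loss that the strategy does control. While one word fades in, a word supplied by a second copy of the strategy fades out.

Define

$$\omega(s)=\begin{cases}2^{-(B-s)/d}&1\le s\le B,\\ 1-2^{-(2B-s)/d}&B<s\le 2B,\\0&\text{otherwise.}\end{cases}$$

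Then $\sum_s\omega(s)=B$, and

$$\omega(s+i)\le2\,\omega(s)\qquad\text{for } s\ge1,\ 0\le i\le m. \tag{1}$$

*Block* $j$ consists of the rounds $(j-1)B<t\le jB$. Let $J=\lceil T/B\rceil$. For $j=0,\dots,J$, *phase* $j$ spans blocks $j$ and $j+1$ and has weights $\omega_j(t)=\omega(t-(j-1)B)$. On block $j$ we have $\omega_{j-1}(t)+\omega_j(t)=1$. The rounds on which phase $j$ has room to complete a word are

$$I_j=\big\{t:\ \max\{0,(j-1)B\}+m<t\le\min\{T,(j+1)B\}\big\}.$$

**Algorithm 1: CROSS-FADE**

*Input:* two independent copies $A_0,A_1$ of a strategy for the $n$-round word game.

1. Draw independent fair bits $b_0,\dots,b_{J+1}$ and independent times $\tau_0,\dots,\tau_J$ with $\mathbb P(\tau_j=t)=\omega_j(t)/B$. Call phase $j$ *active* if $b_j=0$, $b_{j+1}=1$ and $\tau_j\in I_j$.
2. Let $W_j$ be the word proposed by $A_{j\bmod2}$ when phase $j$ begins. A copy keeps its proposal until it receives feedback.
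3. If phase $j$ is active, reserve rounds $\tau_j-m,\dots,\tau_j$ and play $W_j$ on them. Pass the feedback of round $\tau_j$ to $A_{j\bmod 2}$.
4. On an unreserved round $t$ of block $j$, choose $h\in\{j-1,j\}$ and $i\in\{0,\dots,m\}$ with probability proportional to $\omega_h(t)/d-c_t(h,i)$, where
$$c_t(h,i)=\mathbb P\big(h\text{ is active and }\tau_h=t+m-i\ \big|\ b_{j-1}\big).$$
Play letter $i$ of $W_h$.

Consecutive phases are never both active, so reservations do not collide. The weights in step 4 are nonnegative because, by (1),

$$c_t(h,i)\le\frac{\omega_h(t+m-i)}{2B}\le\frac{\omega_h(t)}{B}\le \frac{\omega_h(t)}{2d}.$$

We prove Theorem 1 through three lemmas. Let $r$ be the worst-case regret of the input strategy.

**Lemma 1.** *The input strategy has regret at most $r$ on every sequence of length at most $n$.*

*Proof.* Constant sequences show that $r\ge0$. Given a nonempty sequence, extend it to length $n$ by independent uniform draws from its entries. Let $x$ be within $\delta$ of the best average loss on the original sequence. Each added round contributes at least $-\delta$ to the expected regret against $x$. The regret on the original sequence is therefore at most $r+2n\delta$. Let $\delta\to0$. □

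**Lemma 2.** *For every round $t$, $\ \mathbb E[\ell_t(x_t)]=\sum_j\omega_j(t)\,\mathbb E[\ell^\circ(W_j,y_t)]$.*

*Proof.* Let $t$ lie in block $j$. Condition on the random seeds of the two copies, on $b_0,\dots,b_{j-1}$ and on $\tau_0,\dots,\tau_{j-2}$. These determine $W_{j-1}$ and $W_j$. Round $t$ is reserved for the pair $(h,i)$ with conditional probability $c_t(h,i)$, and these events are disjoint. The weights in step 4 sum to $1-\sum_{h,i}c_t(h,i)$, which is the probability that $t$ is unreserved. Hence $(h,i)$ is played with total probability exactly $\omega_h(t)/d$. □

**Lemma 3.** *For every $x\in\mathcal K$,*

$$\sum_j\sum_{t\in I_j}\omega_j(t)\,\mathbb E\big[\ell^\circ(W_j,y_t)-\ell_t(x)\big]\le8Br.$$

*Proof.* Given all the bits and times, each copy plays the word game on a fixed sequence of at most $\lceil (J+1)/2\rceil\le n$ outcomes. Lemma 1 gives

$$\mathbb E\sum_{j\text{ active}}\big(\ell^\circ(W_j,y_{\tau_j})-\ell_{\tau_j}(x)\big)\le2r.$$

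The word $W_j$ is independent of $(b_j,b_{j+1},\tau_j)$. For $t\in I_j$, the probability that $j$ is active with $\tau_j=t$ is $\omega_j(t)/(4B)$. Substituting proves the lemma. □

*Proof of Theorem 1.* Consider the pairs $(j,t)$ that have positive weight in Lemma 2 but are omitted in Lemma 3. Those with $t\le m$ have total weight $m$. In the others, $t$ is among the first $m$ rounds of block $j$, so $\omega_j(t)\le1/T$. The omitted weight is thus at most $m+1$, which proves the upper bound.

For the converse, let $A$ have regret at most $r'$ in the original game, and draw its random seed in advance. Let $\pi$ be the distribution on $\{1,\dots,B\}$ proportional to $2^{s/d}$. Put $\bar\pi(s)=\pi(s)$ for $m<s\le B$ and $\bar\pi(s)=0$ otherwise. The discarded mass is at most $2^{-(B-d)/d}\le1/T$. Draw $s_1,\dots,s_n$ independently, with $\mathbb P(s_j=s)=\bar\pi(s)/2$ and $s_j=\infty$ with the remaining probability.

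To play the word game on $y_1,\dots,y_n$, we simulate $A$ on a virtual sequence. It holds $y_j$ at position $s_j$ of block $j$ when $s_j<\infty$, and the null outcome everywhere else. This sequence is independent of the seed of $A$.

On round $j$, compute the actions $a_1,\dots,a_B$ that $A$ would take if block $j$ were entirely null. They are independent of $s_j$, and $A$ does take them up to and including position $s_j$. If $s_j=s<\infty$, play the word $(a_{s-m},\dots,a_s)$. Its feedback is the only information needed to finish simulating the block.

In our expected loss, these plays give $a_s$ the weight

$$e(s)=\frac1{2d}\sum_{i=0}^m\bar\pi(s+i)\le\pi(s).$$

If $s_j=\infty$, draw $s$ with probability proportional to $\pi(s)-e(s)$ and play the constant word $(a_s,\dots,a_s)$. The total weight of $a_s$ is then $\pi(s)$.

Fix $x$ and put $\Delta_s=\mathbb E[\ell(a_s,y_j)-\ell(x,y_j)]$. Our regret on round $j$ is $\sum_s\pi(s)\Delta_s$, while that of $A$ on block $j$ is $\frac12\sum_s\bar\pi(s)\Delta_s$. Summing over $j$ gives $R^\circ(n)\le2r'+n/T$. □

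Restricting the word game to constant words gives the following.

**Corollary 1.** *Take any game without memory, with minimax regret $R_0$, and withhold its feedback for $m$ rounds after each switch. The resulting game has minimax regret at most $8B\,R_0(\lfloor T/B\rfloor)+m+1$.*

For example, the algorithm of [8] yields regret $\widetilde O(\sqrt{mT})$ for blinded bandit convex optimization, with polynomial dependence on the dimension.

## 4 Finite Games

Now let $\mathcal K$ and $\mathcal Y$ be finite. Constants may depend on the game. We use the geometry of partial monitoring [4, 18].

- The *cell* $C_a$ is the set of outcome distributions under which action $a$ has the least expected loss.
- An action is *Pareto optimal* if its cell has full dimension $|\mathcal Y|-1$. Two such actions are *neighbors* if their cells intersect in dimension $|\mathcal Y|-2$.
- For any two actions, $N_{ab}=\{x: C_a\cap C_b\subseteq C_x\}$.

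Call a function on $\mathcal Y$ *estimable from* $N\subseteq\mathcal K$ if, for some real-valued $f$, it equals

$$y\mapsto\sum_{w\in N^{m+1}}f\big(w,\phi(w;y)\big).$$

**Theorem 2.** *A finite game with memory $m$ has $R(T)=0$ if it has no neighbors. Otherwise:*

1. *$R(T)=\Theta(\sqrt T)$ if $\ell(a,\cdot)-\ell(b,\cdot)$ is estimable from $N_{ab}$ for all neighbors $a,b$;*
2. *$R(T)=\Theta(T^{2/3})$ if this fails, but all these differences are estimable from $\mathcal K$;*
3. *$R(T)=\Theta(T)$ in the remaining case.*

A word is optimal exactly when all its letters are, so these are the partial-monitoring classes of the word game. Thus $R(T)=\Theta(R^\circ(T))$ for every finite game, with or without a null outcome.

For the upper bounds we compare actions in pairs. A *probe* for an ordered pair $(i,j)$ is a random word of length $\Lambda$, together with a statistic $Z$ computed from its random choices and the feedback it produces. One position of the word is designated, the same for all pairs. The probe has *range* $\sigma\ge1$, *bias* $\beta$ and *cost* $c\ge0$ if the following hold.

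- Whenever the probe is played with its designated position on round $t$, we have $|Z|\le\sigma$ and $|\mathbb E Z-(\ell_t(j)-\ell_t(i))|\le\beta$.
- For every outcome $y$, the expected average loss of its letters is at most $\frac12(\ell(i,y)+\ell(j,y))+c$.

For $i=j$ we use the constant word and $Z=0$.

**Algorithm 2: PROBING EXP3**

*Input:* a set $\Pi$ of $k\ge2$ actions, probes for its pairs, and parameters $\gamma\le1/\Lambda$ and $\eta$.

1. Let $q$ be uniform on $\Pi$. Draw independent Bernoulli($\gamma$) bits $b_1,\dots,b_T$.
2. Start a probe on each round $s\le T-\Lambda+1$ with $b_s=1$ and $b_{s+1}=\dots=b_{s+\Lambda-1}=0$. Use the pair $(i,j)$ formed by two independent draws from $q$.
3. When the probe ends, set $\hat\ell(x)=\mathbb 1_{x=j}\,(1+Z/\sigma)/(2q(j))$ and update $q(x)\propto q(x)e^{-\eta\hat\ell(x)}$.
4. On rounds outside probes, draw the action from $q$.

The next lemma does not use the form of the feedback, so it also applies in Section 5.

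**Lemma 4.** *With $\eta=\sqrt{\log k/(k\gamma T)}$, the regret of Algorithm 2 against $\Pi$ is*

$$O\Big(\sigma\sqrt{kT\log k/\gamma}+c\gamma\Lambda T+\beta T+\Lambda\Big).$$

*Proof.* Probes do not overlap. Each eligible round starts one with probability $\rho=\gamma(1-\gamma)^{\Lambda-1}\in[\gamma/e,\gamma]$. Let $q_t$ be the value of $q$ at the start of round $t$.

Call $t$ *interior* if $\Lambda\le t\le T-\Lambda+1$, and for such $t$ put $\bar q_t=q_{t-\Lambda+1}$. An EXP3 update with a loss in $[0,1]$ moves $q$ by at most $2\eta$ in $\ell_1$ norm [13, proof of Lemma 3]. At most one update separates $\bar q_t$ from $q_t$, so $\|q_t-\bar q_t\|_1\le2\eta$. Whether $t$ lies in a probe, and at which position, depends only on bits of index at least $t-\Lambda+1$. It is therefore independent of $\bar q_t$.

Replacing $q_t$ by $\bar q_t$ changes the law of the sampled pair by at most $4\eta$ in $\ell_1$ norm. Each probe position has probability $\rho$ on round $t$. Averaging the cost condition over the pair gives

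$$\mathbb E[\ell_t(x_t)]\le\mathbb E\langle\bar q_t,\ell_t\rangle+\rho\Lambda c+4\eta. \tag{2}$$

Fix $x\in\Pi$, with indicator vector $e_x$. For nonnegative estimates, exponential weights satisfies [7]

$$\sum_{\text{probes}}\langle q-e_x,\hat\ell\rangle\le\frac{\log k}\eta+\frac\eta2\sum_{\text{probes}}\langle q,\hat\ell^2\rangle .$$

The right side has expectation at most $(\log k)/\eta+\eta k\rho T/2$. Given the schedule and the earlier probes, a probe with designated round $t$ contributes at least $(\langle q_t-e_x,\ell_t\rangle-2\beta)/(2\sigma)$ to the left side in expectation. Replacing $q_t$ by $\bar q_t$ and using independence again,

$$\sum_{t\text{ interior}}\mathbb E\langle\bar q_t-e_x,\ell_t\rangle\le\frac{2\sigma\log k}{\eta\rho}+\sigma\eta kT+(2\eta+2\beta)T+2\Lambda.$$

Combine this with (2), and add $2\Lambda$ for the other rounds. □

Let $\Pi$ contain one action for each Pareto optimal loss vector. Their cells cover the simplex, so $\Pi$ always contains a best action in hindsight.

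**Lemma 5.** *In case 1 of Theorem 2, every pair in $\Pi$ has a probe of length $m+1$, finite range, bias $0$ and cost $0$. In case 2 the same holds with cost $1$.*

*Proof.* Fix distinct $i,j\in\Pi$. If $C_i\cap C_j$ is empty, let $U$ be the whole simplex, and note that $N_{ij}=\mathcal K$. Otherwise take $\nu$ in the relative interior of $C_i\cap C_j$. Let $U$ be a convex neighborhood of $\nu$ in the simplex that meets only cells containing $\nu$. An action that is optimal at $\nu$ is optimal on all of $C_i\cap C_j$, since its suboptimality is affine and nonnegative there. In either case, every action whose cell meets $U$ lies in $N_{ij}$.

A generic segment in $U$ from the interior of $C_i$ to the interior of $C_j$ passes through a chain of neighbors. For consecutive members $a,b$, the set $C_a\cap C_b$ meets $U$, so $N_{ab}\subseteq N_{ij}$. Summing along the chain shows that $\ell(j,\cdot)-\ell(i,\cdot)$ is estimable from $N$, where $N=N_{ij}$ in case 1 and $N=\mathcal K$ in case 2. Let $f$ witness this. A uniform word $w\in N^{m+1}$ with $Z=|N|^{m+1}f(w,\phi(w;y_t))$ is an unbiased probe. This settles case 2.

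For case 1, consider the zero-sum game in which the minimizer picks $x$, the maximizer picks $y$, and the payoff is

$$\ell(x,y)-\tfrac12\big(\ell(i,y)+\ell(j,y)\big).$$

We claim that some mixed action $p$, positive on all of $N$, guarantees payoff at most $0$. If $C_i\cap C_j$ is empty, the value is negative and we perturb an optimal strategy. Otherwise the value is $0$, and $C_i\cap C_j$ is the set of optimal strategies of the maximizer. By strict complementarity [14], some optimal $p$ is positive on every action that is a best reply to all of those strategies. These actions form $N$.

Let $\theta=\min_{x\in N}p(x)$ and let $u_N$ be uniform on $N$. With probability $\theta$, run the probe above and divide $Z$ by $\theta$. Otherwise play a constant word whose letter has law $(p-\theta u_N)/(1-\theta)$, and output $0$. Every letter now has law $p$, so the cost is $0$. □

*Proof of Theorem 2.* If there are no neighbors, the segment argument gives $|\Pi|=1$, and that action is always optimal. The other upper bounds follow from Lemmas 4 and 5, with $\gamma=1/\Lambda$ in case 1 and $\gamma=T^{-1/3}/\Lambda$ in case 2.

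The lower bounds adapt the two-point argument of [4]. Take neighbors $a,b$, and take $\nu$ in the relative interior of $C_a\cap C_b$. This face separates two full-dimensional cells, so $\nu$ has full support. Every action outside $N_{ab}$ is strictly suboptimal at $\nu$.

Take $N=\emptyset$, $N_{ab}$ or $\mathcal K$ in cases 1, 2 and 3 respectively. The neighbors can be chosen so that $\ell(a,\cdot)-\ell(b,\cdot)$ lies outside the span of the constants and the functions estimable from $N$. Choose $u$ orthogonal to that span with $\langle\ell(a,\cdot)-\ell(b,\cdot),u\rangle=1$, and draw the outcomes i.i.d. from $\nu\pm\epsilon u$.

The suboptimality gaps of any action under these two laws sum to at least $\epsilon$. A strategy with worst-case regret $r$ therefore satisfies

$$2r\ge\epsilon T(1-\mathrm{TV}),$$

where TV is the total variation distance between its two transcript laws. A round whose last $m+1$ actions lie in $N$ contributes nothing to their KL divergence. Any other round contributes $O(\epsilon^2)$.

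The divergence is thus $O(\epsilon^2T)$ in case 1 and $0$ in case 3. In case 2 it is $O(\epsilon^2r)$, because each action outside $N$ costs constant regret and affects at most $m+1$ observations. Apply Pinsker's inequality with $\epsilon$ a small constant times $T^{-1/2}$, $T^{-1/3}$ or $1$ in cases 1, 2 and 3 respectively. □

**Corollary 2.** *Consider $k\ge2$ arms with arbitrary losses in $[0,1]$, where each word of $m+1$ recent actions reveals the current losses of a prescribed set of arms. If some arm is never revealed, then $R(T)=\Theta(T)$. If, for all $i\ne j$, some word over $\{i,j\}$ reveals $i$, then $R(T)=\Theta(\sqrt T)$. Otherwise $R(T)=\Theta(T^{2/3})$.*

*Proof.* Randomized rounding of the observed losses reduces the problem to $\mathcal Y=\{0,1\}^k$. There all pairs of arms are neighbors and $N_{ij}=\{i,j\}$. The difference of two coordinates is estimable from $N$ exactly when each is revealed by some word over $N$. □

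If the player sees its loss only after a switch, the word $(j,i)$ reveals $i$, so the rate is $\Theta(\sqrt T)$. If $k=3$ and it sees its loss only when $x_t\equiv x_{t-1}+1\pmod 3$, no word over $\{1,2\}$ reveals arm $1$, so the rate is $\Theta(T^{2/3})$. This answers the first two questions of [13].

## 5 Sensors That Remember Losses

A *sensor* consists of a finite set $V\subset[0,1]\cap\mathbb Q$ with $|V|\ge2$, an integer $m$, and a function $\psi$ on $(\{\pm1\}\times V)^{m+1}$. The arms are $\pm1$, and the environment fixes arbitrary losses $\ell_t:\{\pm1\}\to V$. Write $v_t=\ell_t(x_t)$. On round $t>m$ the player observes only

$$\psi\big((x_{t-m},v_{t-m}),\dots,(x_t,v_t)\big).$$

Regret is defined as before. The sensor's *exponent* is $\limsup_{T}\log R(T)/\log T$.

**Theorem 3.**

1. *A real number $\alpha$ is the exponent of a sensor if and only if $\alpha\in[\frac12,1]$ and $\alpha$ is the upper limit of a computable sequence of rationals. For every rational $\alpha\in[\frac12,1]$, some sensor has $R(T)=\widetilde\Theta(T^\alpha)$.*
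2. *From any Turing machine one can compute a sensor with $R(T)=\Omega(T)$ if the machine halts, and $R(T)=O(\sqrt{T\log T})$ if it does not.*

In our construction, the environment uses rounds on which both arms have the same loss to spell out an edge of a large graph. The sensor lets the player inspect only one endpoint. Estimating the loss difference then amounts to writing the edge's label as a difference of values at its endpoints. We control how large those values must be by letting the graph simulate a computation.

**Graphs.** An *automatic graph* has an integer $b\ge1$ and, for each $n\ge1$, a set $E_n$ of edges $(u^+,u^-,\iota)$. Here $u^\pm\in(\{0,1\}^b)^n$, and $\iota\in\{-1,0,1\}$ is the *label*. We require that $E_n$ be closed under the reversal $(u^+,u^-,\iota)\mapsto(u^-,u^+,-\iota)$. We also require that, for each label, one finite automaton reading $u^+$ and $u^-$ in parallel recognize the edges with that label.

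A *potential* for $E_n$ is a function $g$ on $\{0,1\}^{bn}$ with $g(u^+)-g(u^-)=\iota$ on every edge. Write $g(u)=\sum_f\hat g(f)(-1)^{\langle f,u\rangle}$ and $\|g\|=\sum_f|\hat g(f)|$. This norm is submultiplicative, and the indicator of a subcube has norm $1$.

**Records.** A *record* of length $n$ is a word whose $i$th letter is $(u_i^\pm,a_i^\pm,\pi_i^\pm,\chi_{i-1},\chi_i)$. The *digits* $a_i^\pm$ and *pads* $\pi_i^\pm$ are bits, and the *carries* $\chi_i$ lie in $\{-1,0,1\}$. We require that $(u^+,u^-,\chi_n)\in E_n$, that each of $\pi^+,\pi^-$ have even parity, and that

$$a_i^-+\chi_i=a_i^++2\chi_{i-1}\qquad(1\le i\le n).$$

Thus $a^+$ is the binary number $a^-$ plus the label, modulo $2^n$, and $\chi_0$ is the overflow. For every $j\le n$,

$$\chi_0=\sum_{i\le j}2^{-i}(a_i^--a_i^+)+2^{-j}\chi_j. \tag{3}$$

Records form a regular language. Take a nondeterministic automaton for it with one start state that has no incoming transitions, and one accepting state that has no outgoing transitions. Discard transitions that lie on no accepting path, and call the remaining transitions *tiles*. A tile is *first* if it leaves the start state and *last* if it enters the accepting state. Equation (3) holds along every path that begins with a first tile.

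**The sensor of a graph.** Put $m=b+2$. Give each tile $y$ two rational values $\mathsf v_y,\mathsf v'_y\in(0,1)\setminus\{\frac12\}$, all distinct. Let $V$ consist of these values and $0,\frac12,1$. Define three functions on $V$, equal to zero except where specified:

$$z(\mathsf v_y)=\chi_0\ \text{ for a first tile }y,\qquad F(\mathsf v'_y)=\mathsf v_y-\tfrac12,\qquad F'(\mathsf v_y)=\mathsf v'_y-\tfrac12.$$

The *residual* of round $t$ is

$$r_t=v_t-\tfrac12-\tfrac12x_tz(v_{t+1})-F(v_{t+1})-F'(v_{t-1}).$$

On round $t$, the sensor reads the preceding $b+1$ arms as a *query* $(s,f)\in\{\pm1\}\times\{0,1\}^b$. It outputs the following.

- **(S1)** The residual $r_{t-1}$.
- **(S2)** If $v_t=\mathsf v_y$ for a tile $y$: whether $y$ is first, whether it is last, its digit $a^s$, and its *masked bit* $\pi^s\oplus\langle f,u^s\rangle$.
- **(S3)** If $v_{t-m}=\mathsf v_y$ for a tile $y$ that is not last, and $v_t\ne\mathsf v_{y'}$ for every tile $y'$ that can follow $y$: the second carry in the letter of $y$.

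The next two lemmas bound the regret of this sensor.

**Lemma 6.** *Let $n_0=\lceil\log_2T\rceil$ and $\mathcal N\subseteq\{1,\dots,n_0\}$. Suppose that $E_n$ has a potential $g_n$ for each $n\in\mathcal N$. Then, reading an empty maximum as zero,*

$$R(T)=O\Big(\Big(1+\sum_{n\in\mathcal N}2^{-n}\|g_n\|\Big)\sqrt{T\log T}+T\max_{n\le n_0,\ n\notin\mathcal N}2^{-n}\Big).$$

*Proof.* We build a probe for $\ell_t(+1)-\ell_t(-1)$ that works on every loss sequence. Put $t_i=t+1+(i-1)m$. The probe occupies rounds $t-m,\dots,t_{n_0}$, so its length is $O(\log T)$. It combines three kinds of experiment, each of which plays $+1$ on all the rounds $t_i$. Let $z=z(\ell_{t_1}(+1))$.

*Residual experiment.* Play $+1$ throughout, except that $x_t$ is uniform. Output $2x_tr_t$. This is bounded by $4$ and has mean $\ell_t(+1)-\ell_t(-1)-z$.

It remains to estimate $z$. If round $t_1$ does not show a first tile, then $z=0$ and the other experiments output $0$. Otherwise, follow the path of tiles on rounds $t_1,t_2,\dots$. Stop at the first $j$ at which one of the following holds:

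- Tile $j$ is last. We call the path *complete*.
- We have $j<n_0$ and (S3) fires on round $t_{j+1}$. We call the path *broken*.
- We have $j=n_0$.

The value of $j$ and the case that occurs are observed, and neither depends on the queries.

*Digit experiment.* Use one uniform sign $s$ in all queries. Output $-2s\sum_{i\le j}2^{-i}a_i^s$, and add the revealed term $2^{-j}\chi_j$ if the path is broken. The output is bounded by $3$. By (3), its mean is $z$ for a broken path and $z-2^{-j}\chi_j$ otherwise.

*Potential experiment for $n\in\mathcal N$.* Omit this experiment if $g_n=0$. Otherwise draw a uniform sign $s$, and draw $f=(f_1,\dots,f_n)$ with probability $|\hat g_n(f)|/\|g_n\|$. Use the query $(s,f_i)$ on round $t_i$ for $i\le n$. Output $0$ unless the path is complete with $j=n$. In that case the masked bits sum to $\langle f,u^s\rangle$ modulo $2$, and we output

$$2^{1-n}\,s\,\|g_n\|\,\operatorname{sign}(\hat g_n(f))\,(-1)^{\langle f,u^s\rangle}.$$

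Its mean is $2^{-n}(g_n(u^+)-g_n(u^-))=2^{-n}\chi_n$.

The means of all the experiments sum to $\ell_t(+1)-\ell_t(-1)$, up to an error of at most $2^{-n_0}+\max_{n\le n_0,\,n\notin\mathcal N}2^{-n}$. Choose one experiment with probability proportional to its bound, and divide its output by that probability. The resulting range is the sum of the bounds.

Finally, with probability $\frac12$ negate all the arms and output $0$, and otherwise double the output. Every letter is now uniform, so the cost is $0$. Apply Lemma 4 with $\gamma=1/\Lambda$. □

**Lemma 7.** *Let $\mu$ be a distribution on $E_n$ with mean label $\lambda>0$. Let $P,Q$ be the laws of $u^+,u^-$ under $\mu$, and put*

$$D=\sum_{u:\,P(u)+Q(u)>0}\frac{(P(u)-Q(u))^2}{P(u)+Q(u)},\qquad M=\Big\lfloor\frac{T-m}{mn}\Big\rfloor.$$

*If $M\ge1$, then $R(T)\ge\frac1{16}\lambda2^{-n}\min\{M,\sqrt{M/D}\}$, with the convention $1/0=\infty$.*

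*Proof.* Let $\epsilon=\min\{\frac12,\frac1{4\sqrt{MD}}\}$ and draw a uniform sign $\xi$. Given $\xi$, generate $M$ independent records as follows. Draw an edge from $\mu$ and reverse it with probability $(1-\xi\epsilon)/2$. Independently draw uniform digits $a^-$ and two uniform even-parity pads. The carry equations determine the rest. Since $a^+$ is also uniform, (3) gives $\mathbb E[\chi_0\mid\xi]=\xi\epsilon\lambda2^{-n}$.

Choose an accepting path for each record. Starting on round $m+1$, spell each of its tiles $y$ over $m$ rounds, giving arm $x$ the losses

$$\tfrac12\big(1+x\,z(\mathsf v_y)\big),\quad\mathsf v_y,\quad\mathsf v'_y,\quad\tfrac12,\dots,\tfrac12.$$

All other rounds have loss $\frac12$. On this sequence every residual is zero and (S3) never fires. Only the digits and masked bits are informative.

First consider fixed queries $(s_i,f_i)$ within one record. The map $a^-\mapsto(a_i^{s_i})_i$ is a bijection, because $a_i^{s_i}\oplus a_i^-$ depends only on the label and on $a^-_{i+1},\dots,a^-_n$. So the observed digits are uniform and independent of the edge and the pads. If the signs $s_i$ are not all equal, each pad is used on a proper subset of its positions, so the masked bits are uniform too. If all signs equal $s$, the masked bits are uniform subject to having parity $\langle f,u^s\rangle$.

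Now consider a deterministic adaptive player. The probability of an answer sequence equals its probability under the fixed queries that it induces. Hence all answers except the last masked bit are uniform and independent of the edge, and they determine the queries. Given them, the last bit is either uniform or a function of one specified endpoint.

The two possible laws of that endpoint are $\frac{P+Q}2\pm\epsilon\frac{P-Q}2$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $4\epsilon^2D$. By the chain rule, the transcripts under $\xi=\pm1$ have divergence at most $4M\epsilon^2D\le\frac14$. Their total variation distance is therefore less than $\frac12$, so $\mathbb P(x_t=\xi)\ge\frac14$ on every round.

The arms differ only on the first round of each record, and the action on that round depends only on earlier records. Each record thus contributes at least $\epsilon\lambda2^{-n}/4$ to the expected regret against arm $-\xi$. Averaging over seeds extends this to randomized players. □

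**Computations as paths.** Given a deterministic multitape Turing machine, add a history tape on which each step writes the name of its instruction on a blank square and moves right [5]. Every configuration then has at most one predecessor, and the initial configuration has none.

Restrict each tape to $Cn$ squares, for a fixed integer $C$. Cut the tapes into pieces of length $n$ and stack the pieces, with the head positions and state marked. A configuration becomes a word of length $n$ over a fixed alphabet, which we encode in bits. A finite automaton recognizes the step relation, since a step changes boundedly many letters and each head moves between adjacent positions or between the two ends. The run from the initial configuration is an entire connected component of this relation.

**Lemma 8.** *Let $q\ge1$ be an integer, and let $1\le r(n)\le n$ be computable in unary in time $O(n)$ by a multitape machine. Put $K_n=2^{q\,r(n)}$. Then some sensor has*

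$$R(T)=\widetilde\Theta(\Phi(T)),\qquad\text{where}\quad \Phi(T)=\max_{n\ge1}\,2^{-n}\min\{T,K_n\sqrt T\}.$$

*Proof.* Choose $C$ so that the run on input $1^n$ fits. Let this run be $\kappa_1,\dots,\kappa_h$, where $h=O(n)$, and write $K=K_n$. The vertices are pairs $(\kappa,c)$ of a configuration and an $n$-digit number in base $2^q$, written least significant digit first. We include the following edges and their reversals:

- $\big((\kappa',c),(\kappa,c),0\big)$, when $\kappa'$ is the successor of $\kappa$;
- $\big((\kappa_1,c+1),(\kappa_1,c),0\big)$, when $c$ is odd and $c+1<2^{qn}$;
- $\big((\kappa,c+1),(\kappa,c),1\big)$, when $\kappa$ is halting, $c$ is even, and every nonzero digit of $c$ is at a position where the output tape of $\kappa$ holds a $1$.

This graph is automatic. For $\kappa=\kappa_h$, the condition on the digits says that $c<K$.

A potential is given by

$$g(\kappa,c)=\begin{cases}\min\{\lceil c/2\rceil,K/2\}&\kappa\in\{\kappa_1,\dots,\kappa_h\},\\ c\bmod2&\text{otherwise.}\end{cases}$$

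The first expression equals $\frac K2+\frac12\mathbb 1_{c<K}\big((c\bmod K)+(c\bmod2)-K\big)$. The set $\{c<K\}$ is a subcube and $c\bmod K$ is linear in the bits of $c$, so this expression has norm $O(K)$. The indicator of the run has norm at most $h$. Hence $\|g\|=O(nK)$. Lemma 6 with $\mathcal N=\{n\le n_0:K_n\le\sqrt T\}$ gives $R(T)=\widetilde O(\Phi(T))$, since $\Phi(T)\ge\sqrt T/2$.

For the lower bound, traverse the run forward with $c=0$, backward with $c=1$, and so on up to $c=K-1$. This is a simple path $w_1,\dots,w_L$ with $L=Kh$. The edge $(w_{i+1},w_i)$ has label $1$ when $i$ is an odd multiple of $h$, and label $0$ otherwise. Give it probability $\mu(i)=\min\{i,L-i\}^2/H$, where the normalizer satisfies $L^3/12\le H\le L^3/4$. Then

$$D\le2\sum_{i=1}^L\Big(\sqrt{\mu(i)}-\sqrt{\mu(i-1)}\Big)^2=\frac{2L}H\le\frac{24}{K^2},$$

$$\lambda=\frac{h^2}H\sum_{\substack{0<j<K\\ j\text{ odd}}}\min\{j,K-j\}^2\ge\frac{h^2K^3}{32H}\ge\frac1{8h}.$$

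For $n\le n_0$, Lemma 7 gives $R(T)=\Omega\big(n^{-2}2^{-n}\min\{T,K_n\sqrt T\}\big)$. The terms of $\Phi$ with $n>n_0$ are less than $1$. □

*Proof of Theorem 3.* We begin with necessity in part 1. Every sensor has $R(T)\le T$. It also has $R(T)=\Omega(\sqrt T)$, as independent uniform losses on two values of $V$ show. Moreover, $R(T)$ is the value of a finite zero-sum game with rational payoffs, so it is computable. Rational approximations to $\log R(T)/\log T$ within $1/T$ give the required sequence.

For sufficiency, a constant sensor gives $\alpha=1$. For $\alpha<1$, put $\theta=1/(2-2\alpha)\ge1$ and fix an integer $q>\theta$. Then $\theta/q$ is the upper limit of a computable sequence of fractions in $(0,1]$. Fix a machine that prints them in unary.

Define $r(n)$ as follows. Run that machine for $\lfloor\log_2n\rfloor$ steps, and let $a/a'$ be the last fraction completed, or $1/1$ if there is none. Then sweep the input $1^n$, printing a $1$ for the first $a$ of every $a'$ squares. This takes time $O(n)$, and $r(n)=na/a'+O(\log n)$. Every fraction is used, each for finitely many $n$. Therefore $\limsup_n\frac1n\log_2K_n=\theta$.

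For any $\theta'>\theta$,

$$\min\{T,K_n\sqrt T\}\le T^{1-1/\theta'}\big(K_n\sqrt T\big)^{1/\theta'}=O\big(2^nT^{1-1/(2\theta')}\big).$$

So $\Phi$ has exponent at most $1-1/(2\theta)=\alpha$. Conversely, take $T=K_n^2$ along a subsequence attaining the upper limit. Then $\Phi(T)\ge2^{-n}T=T^{\alpha-o(1)}$. Lemma 8 now gives a sensor with exponent $\alpha$. For rational $\alpha$, the choice $r(n)=\lceil\theta n/q\rceil$ gives $K_n=\Theta(2^{\theta n})$ and $\Phi(T)=\Theta(T^\alpha)$.

For part 2, run the given machine on blank tapes of $n$ squares, with a history tape. Use vertices $(\kappa,c)$ with $c\in\{0,1\}$. Include the step edges as before, the edge $((\kappa_1,1),(\kappa_1,0),0)$, the edges $((\kappa,1),(\kappa,0),1)$ for halting $\kappa$, and all reversals. The sensor of this graph is computable from the machine.

If the machine never halts, its restricted run has at most $n$ configurations, none of them halting. Then $g_n(\kappa,c)=c\cdot\mathbb 1_{\kappa\notin\text{run}}$ is a potential of norm at most $n+1$. Lemma 6 with $\mathcal N=\{1,\dots,n_0\}$ gives $R(T)=O(\sqrt{T\log T})$.

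If the machine halts, then for some $n$ the two copies of its run form a closed walk with total label $1$. The uniform distribution on the edges of this walk has $\lambda>0$ and $D=0$. Lemma 7 gives $R(T)=\Omega(T)$. □

## 6 Discussion and Open Problems

Feedback that remembers boundedly many actions creates no rates beyond those of partial monitoring in finite games. Feedback that also remembers losses creates every exponent that computability allows. The first statement sharpens the comparison between loss and feedback begun in [13]. For example, Corollary 2 shows that blinding leaves every strongly observable feedback graph [1] easy, whereas switching costs leave only the smaller class of strongly revealing graphs easy [9].

Several ingredients come from earlier work. The Bernoulli schedules in both algorithms descend from [13]. Related schedules handle linear composite losses [12] and composite anonymous feedback [10]. Interleaving copies of a learner is a device for delayed feedback [20], and the paired estimator in Algorithm 2 resembles those for dueling bandits [19]. The case $m=0$ of Theorem 2 is the classification of partial monitoring [4, 18], and the case $m=0$ of Corollary 2 is the trichotomy of [1].

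The closest precedents for Theorem 3 use infinite games. Lattimore [17] obtains all exponents in $[1/2,1]$ with infinitely many outcomes. Hanneke and Yang [15] show that bandit learnability of an infinite class can be independent of set theory. Each of our sensors is a finite table. Simulating a machine through a chain of paired views is an idea found in consensus game acceptors [6]. Describing a set of growth rates by a computability condition follows the example of Hochman and Meyerovitch [16].

Some questions remain. We do not know whether the logarithm in Theorem 1 is necessary for infinite games, or whether its lower bound needs a null outcome. Our classification assumes bounded memory. Finally, the sensors of Section 5 are engineered and have large tables. It would be interesting to know whether a natural family, such as sensors that report a monotone function of recent losses, already has infinitely many exponents.

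## References

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

[2] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[4] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

[5] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6):525–532, 1973.

[6] D. Berwanger and M. van den Bogaard. Consensus game acceptors. In *Developments in Language Theory*, 2015.

[7] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

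[8] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

[9] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. *arXiv:2606.03851*, 2026.

[10] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.

[11] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

[12] O. Dekel, J. Ding, T. Koren, and Y. Peres. Online learning with composite loss functions. In *COLT*, 2014.

[13] O. Dekel, E. Hazan, and T. Koren. The blinded bandit: Learning with adaptive feedback. In *Advances in Neural Information Processing Systems*, 2014.

[14] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

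[15] S. Hanneke and L. Yang. Bandit learnability can be undecidable. In *COLT*, 2023.

[16] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171(3):2011–2038, 2010.

[17] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*, 2022.

[18] T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*, 2019.

[19] A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. In *ICML*, 2021.

[20] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.
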